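# Mixing Depths of Linear Neural Networks: How Much They Say About the Representation Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost in predictor space induced by $l_2$ regularization of the weights, for single-output layered linear networks without shared weights. Dai, Karzand and Srebro showed that the networks inducing an $l_p$ quasi-norm can be recognized from their *mixing depths*, which record the first layer at which each set of inputs reaches a common node. We determine how far this description extends among networks with $n$ inputs and a common depth $d\ge3$.

Equal mixing depths force two costs to agree within a factor $O_d(n^{\theta_d})$, for an explicit exponent with $\theta_3=1/6$, $\theta_4=5/24$ and $\theta_d\to1/e$. This is optimal: we construct two networks with the same nodes, and the same receptive field at every node, whose costs differ by a factor of at least $n^{\theta_d}/2$. We also classify the mixing depths that determine the cost exactly. Conversely, the cost determines every mixing depth up to an additive error of one, and this error can occur. Finally, it is NP-hard to decide whether two networks with equal mixing depths have the same cost.

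## 1 Introduction

Weight decay turns the architecture of a network into a regularizer on predictors. In this paper, we ask how much of that regularizer is decided by which inputs each node can see.

Let $\mathcal N$ be a linear network with $n$ inputs and one output, and let $F_{\mathcal N}(w)\in\mathbb R^n$ be the predictor it computes with weights $w$. Throughout, networks are layered and have no shared weights. The *representation cost* of $\beta\in\mathbb R^n$ is

$$R_{\mathcal N}(\beta)=\min\{\|w\|_2^2: F_{\mathcal N}(w)=\beta\}. \tag{1}$$

Dai, Karzand and Srebro [1] related this cost to the following statistic of the architecture.

**Definition 1.1 (Mixing depths, [1, Definition E.1]).** The *receptive field* $S_v$ of a node $v$ is the set of inputs with a directed path to $v$. For a nonempty $S\subseteq[n]$, the *mixing depth* $M_{\mathcal N}(S)$ is the least $l\ge1$ such that some node $v$ in layer $l$ has $S\subseteq S_v$.

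They proved that $\mathcal N$ induces the $l_p$ quasi-norm if and only if $M_{\mathcal N}(S)=2/p$ whenever $|S|\ge2$ [1, Theorem 35]. They also gave a criterion of this kind for the $k$-support norm at depth two [1, Theorem 32], and used mixing depths to design their group networks. More broadly, they suggested that early mixing and low cost usually go together [1, Appendix E.1]. We find the limits of this principle in both directions.

In the first part (Section 3), we go from mixing depths to cost. Let $\Gamma(n,d)$ be the supremum of $R_{\mathcal N'}(\beta)/R_{\mathcal N}(\beta)$ over $\beta\neq0$ and over pairs of depth-$d$ networks with equal mixing depths. Our main result is that, for every fixed $d\ge3$,

$$\Gamma(n,d)=\Theta_d(n^{\theta_d}),\qquad \theta_d=\max_{1\le r\le d-1}\ \frac rd\sum_{j=r+1}^{d-1}\frac1j. \tag{2}$$

Over all depths, the worst ratio is $n^{1/e}$ up to a factor $O(\log n)$. The lower bound comes from adding edges to a network without changing any receptive field. Table 1 compares these exponents with those for unrestricted pairs. We also show that, for $d\ge3$, the mixing depths determine the cost exactly if and only if they describe disjoint groups, each mixed uniformly, that meet only at the output.

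| Depth $d$ | 2 | 3 | 4 | 5 | $d\to\infty$ |
| --- | --- | --- | --- | --- | --- |
| Any two networks (from [1, Theorem 36]) | $1/2$ | $2/3$ | $3/4$ | $4/5$ | $1$ |
| Equal mixing depths | $0$ | $1/6$ | $5/24$ | $7/30$ | $1/e$ |

Table 1: **Exponent of $n$ in the largest ratio between two representation costs.** The entry $0$ follows from [1, Lemma 6].

In the second part (Section 4), we go from cost to architecture. Two networks of the same depth and cost have mixing depths that differ by at most one, and at every depth $d\ge3$ they can differ. We then show that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time criterion recognizes equality of costs at any depth $d\ge3$.

**Further related works**: The closest work is [1]. To our knowledge, its results on uniform mixing depths and on depth two were the only known cases in which mixing depths determine the cost. We know of no earlier estimate of $\Gamma(n,d)$ for $d\ge3$ beyond the bound $n^{1-1/d}$ implied by [1, Theorem 36].

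Costs of fully connected, diagonal and convolutional linear networks were studied in [2, 3]. Kolb et al. [4] give many parameterizations that induce $l_q$ and group penalties, and Ongie and Parhi [5] develop a general framework for representation costs. Our question concerns the range of costs over all architectures that share a combinatorial statistic.

Several of our tools have familiar sources. Lemma 1 extends the usual variational form of the latent group lasso [6] to arbitrary depth, and its sum over paths resembles the path norm [7]. Our upper bound uses the pricing argument for greedy set cover [8]. Our hardness proof follows the link between homomorphisms and equivalence of conjunctive queries [9].

## 2 Setup

A *network of depth* $d\ge2$ is a directed graph with layers $N_0=[n],N_1,\dots,N_d=\{O\}$. Every edge goes from one layer to the next, and every node lies on a path from an input to $O$. Each edge has its own weight. The entry $F_{\mathcal N}(w)_i$ is the sum, over paths from $i$ to $O$, of the product of the weights on the path.

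Scaling the weights shows that $R_{\mathcal N}(\lambda\beta)=\lambda^{2/d}R_{\mathcal N}(\beta)$ for $\lambda>0$. Moreover, $R_{\mathcal N}(e_i)=d$ (see Appendix A). So if the costs of two depth-$d$ networks are increasing functions of each other, they are equal. Thus, at a fixed depth, equality of costs is the same as equality of *induced complexity measures* in the sense of [1].

We will work with masses on nodes in place of weights on edges. Given masses $\mu(v)\ge0$ for $v\ne O$, let

$$Z_i(\mu)=\sum_{i=v_0\to v_1\to\cdots\to v_d=O}\ \prod_{l=0}^{d-1}\mu(v_l).$$

**Lemma 1.** *For every $\beta\in\mathbb R^n$,*

$$R_{\mathcal N}(\beta)=\min\Big\{\sum_{v\neq O}\mu(v):\ Z_i(\mu)\ge\beta_i^2\text{ for all }i\Big\}.$$

*Every minimizer has $Z_i(\mu)=\beta_i^2$ for all $i$, and puts mass $R_{\mathcal N}(\beta)/d$ on each of $N_0,\dots,N_{d-1}$.*

When $R_{\mathcal N}(\beta)=d$, a minimizer is therefore a probability distribution on each layer. Draw $X_l\in N_l$ independently from these distributions, and let $\eta_l(i)=\Pr[i\in S_{X_l}]$. Then

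$$\beta_i^2=\Pr[\,i=X_0\to X_1\to\cdots\to X_{d-1}\text{ is a path}\,]\le\prod_{l=0}^{d-1}\eta_l(i). \tag{3}$$

The *parallel union* of depth-$d$ networks $\mathcal N_j$, with input sets $I_j\subseteq[n]$, identifies their outputs and their common inputs. Their edge sets are disjoint and their predictors add, so the cost of the union is

$$\min\Big\{\sum_jR_{\mathcal N_j}(z_j):\ \operatorname{supp}(z_j)\subseteq I_j,\ \sum_jz_j=\beta\Big\}. \tag{4}$$

A *homomorphism* between networks is a layer-preserving map on nodes that fixes the inputs and sends edges to edges.

**Lemma 2.** *Let $\mathcal N$ and $\mathcal N'$ have the same inputs and depth. If there is a homomorphism $\mathcal N'\to\mathcal N$, then $R_{\mathcal N}\le R_{\mathcal N'}$. Moreover, every $R_{\mathcal N}$ is subadditive.*

**Definition 2.1 (Stars).** For nonempty $S\subseteq[n]$ and $l\in[d]$, the *$(S,l)$-star* has a node in layer $l$ called its hub. Each $i\in S$ has a separate path to the hub, and a single path leads from the hub to $O$. When $l=d$, the hub is $O$.

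The next lemma is due to [1, Lemma 49]. We include a short proof.

**Lemma 3.** *If $M_{\mathcal N}(S)=l$ for every set $S$ of at least two inputs, then $R_{\mathcal N}(\beta)=d\|\beta\|_{2/l}^{2/d}$. In particular, this is the cost of a star with its hub in layer $l$.*

**Notation:** We write $\mathbf 1_S$ for the indicator vector of $S$, and $\beta_S$ for $\beta$ with its entries outside $S$ set to zero. Inequalities between functions are pointwise. A *profile* is a map $M$ from the nonempty subsets of $[n]$ to $[d]$ that is nondecreasing under inclusion and equals $1$ on singletons. Every $M_{\mathcal N}$ is a profile. All proofs are in the supplementary materials.

## 3 From mixing depths to representation cost

We first identify the cheapest and the most expensive architecture with given mixing depths. Then we determine how far apart they can be, and when they coincide.

### 3.1 The two extreme architectures

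Fix a profile $M$. The *star network* $\mathcal S_M$ is the parallel union of the $(U,M(U))$-stars over all nonempty $U\subseteq[n]$.

The *nested network* $\mathcal T_M$ has, in hidden layer $l$, one node for each nonempty $U$ with $M(U)\le l$. Input $i$ is labeled $\{i\}$, and the output is labeled $[n]$. A node $U$ is joined to a node $U'$ of the next layer whenever $U\subseteq U'$.

**Theorem 4.** *Both $\mathcal S_M$ and $\mathcal T_M$ have mixing depths $M$. Every depth-$d$ network $\mathcal N$ with mixing depths $M$ satisfies*

$$R_{\mathcal T_M}(\beta)\le R_{\mathcal N}(\beta)\le R_{\mathcal S_M}(\beta)=d\min\Big\{\sum_U\|z_U\|_{2/M(U)}^{2/d}:\ \operatorname{supp}(z_U)\subseteq U,\ \sum_Uz_U=\beta\Big\}. \tag{5}$$

*The second inequality needs only $M_{\mathcal N}\le M$.*

The nested network can feed a set that is already mixed into a larger set. The star network must assemble every set directly from the inputs. Mixing depths do not record this difference.

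### 3.2 The largest gap

**Theorem 5.** *Let $d\ge3$ and $n\ge2$, and let $\mathcal N,\mathcal N'$ be depth-$d$ networks with $M_{\mathcal N'}\le M_{\mathcal N}$. Then, for every $\beta\in\mathbb R^n$,*

$$R_{\mathcal N'}(\beta)\le\min\{C_d,\ 13\lceil\log_2n\rceil\}\ n^{\theta_d}\,R_{\mathcal N}(\beta),$$

*where $C_d$ depends only on $d$.*

The exponent cannot be lowered, even if we know the receptive field of every node.

**Theorem 6.** *For all $d\ge3$ and $n\ge2$, there are depth-$d$ networks $\mathcal N'$ and $\mathcal N$, each with at most $nd^2$ edges, such that:*

1. *$\mathcal N$ is obtained from $\mathcal N'$ by adding edges;*
2. *every node has the same receptive field in both networks;*
3. *some nonzero $\beta\in\{0,1\}^n$ has $R_{\mathcal N'}(\beta)\ge\frac12n^{\theta_d}R_{\mathcal N}(\beta)$.*

These two theorems give Eq. (2). Since $\theta_d<1/e$ and $\theta_d\to1/e$, they also give

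$$\tfrac12\,n^{1/e}\le\sup_{d\ge3}\Gamma(n,d)\le13\lceil\log_2n\rceil\,n^{1/e}.$$

**Example.** Let $d=3$, let $n$ be a power of $4$, and split the inputs into $\sqrt n$ blocks of size $\sqrt n$. Take the parallel union of the $(B,1)$-stars over all blocks $B$ and the $([n],2)$-star. The all-ones vector costs $3n^{2/3}$, whether we use the blocks or the large star. Now join the hub of each block to the hub of the large star. These $\sqrt n$ edges change no receptive field, and the cost falls to at most $3n^{1/2}$.

The exponent has a classical description. In the secretary problem with $d$ candidates, the optimal success probability is $P_d=\max_r\frac rd\sum_{j=r}^{d-1}\frac1j$ [10]. Hence $\theta_d=P_d-1/d$. Knowing the mixing depths lowers the exponent from $1-1/d$ to exactly $P_d-1/d$.

### 3.3 When there is no gap

Call a profile $M$ *rigid* at depth $d$ if all depth-$d$ networks with mixing depths $M$ have the same cost. At depth two, every profile is rigid by [1, Lemma 6]. At larger depths, few are.

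**Theorem 7.** *Let $d\ge3$. A profile $M$ is rigid if and only if there are a partition $G_1,\dots,G_k$ of $[n]$ and integers $d_1,\dots,d_k\in[d-1]$ such that, whenever $|S|\ge2$,*

$$M(S)=\begin{cases}d_j&\text{if }S\subseteq G_j,\\ d&\text{if $S$ meets two groups.}\end{cases} \tag{6}$$

*In that case, the common cost is $d\sum_j\|\beta_{G_j}\|_{2/d_j}^{2/d}$.*

Thus the sufficient condition that [1] gives for $l_p$ extends to their type I group networks, even with a different inner exponent in each group. For $d\ge3$ it extends no further. In particular, the profile of a type II group network of depth $d\ge3$ with $d_2=d_1+1$ [1, Theorem 10] is not rigid, provided there are at least two groups and one of them has at least two elements.

## 4 From representation cost to architecture

### 4.1 Recovering the mixing depths

In the reverse direction, the loss does not grow with $n$.

**Theorem 8.** *If two depth-$d$ networks satisfy $R_{\mathcal N'}\le R_{\mathcal N}$, then $M_{\mathcal N'}\le M_{\mathcal N}+1$. Hence equal costs imply $|M_{\mathcal N'}-M_{\mathcal N}|\le1$. For every $d\ge3$, there are two depth-$d$ networks on five inputs with equal costs and different mixing depths.*

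The proof estimates $M_{\mathcal N}(S)$ from the rate at which the cost grows when one coordinate in $S$ equals $1$ and the others move away from zero.

### 4.2 Limitations of other criteria

Mixing depths are easy to compare. We have $M_{\mathcal N'}\le M_{\mathcal N}$ exactly when each receptive field of $\mathcal N$ is contained in one from the same layer of $\mathcal N'$, and this can be checked in polynomial time. At depth two, [1, Lemma 6] shows that this comparison decides equality of costs. One might hope for a finer efficient test at larger depths.

**Theorem 9.** *For every fixed $d\ge3$, it is NP-hard to decide whether two given depth-$d$ networks have the same representation cost. This holds even for pairs with equal mixing depths.*

## 5 Conclusion

For single-output layered linear networks without shared weights, the cost nearly determines the mixing depths. The mixing depths determine the cost only up to a factor of order $n^{\theta_d}$. What they omit is whether later nodes can reuse the combinations formed by earlier ones. For architecture design, this means that edges which enlarge no receptive field can still change the regularizer by a polynomial factor.

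Our bounds match up to a constant at each fixed depth. When $d$ grows with $n$, a factor $O(\log n)$ remains between them, and we do not know whether $C_d$ can be replaced by an absolute constant. Our proofs rely on Lemma 1, so they do not cover shared weights, multiple outputs or nonlinear activations.

# A Supplementary materials for Sections 2 and 3.1: masses and extreme architectures

*Proof of Lemma 1.* Extend $Z$ to all nodes by $Z_O=1$ and $Z_u=\mu(u)\sum_{u\to v}Z_v$. For weights $w$, define $c_O=1$ and $c_u=\sum_{u\to v}w_{uv}c_v$. Then $c_i=F_{\mathcal N}(w)_i$.

Given $w$, let $\mu(u)=\sum_{u\to v}w_{uv}^2$. The total mass is $\|w\|_2^2$. By the Cauchy–Schwarz inequality, $c_u^2\le\mu(u)\sum_{u\to v}c_v^2$. Induction from the output gives $c_u^2\le Z_u$, so $\mu$ is feasible for $\beta=F_{\mathcal N}(w)$.

Given a feasible $\mu$, let $T_u=\sum_{u\to v}Z_v$ and $w_{uv}=\sqrt{\mu(u)Z_v/T_u}$, with $w_{uv}=0$ if $T_u=0$. Then $\|w\|_2^2\le\sum_u\mu(u)$, and induction gives $c_u=\sqrt{Z_u}$. For each $i$ with $Z_i>0$, multiply the weights leaving $i$ by $\beta_i/\sqrt{Z_i}\in[-1,1]$. This gives a representation of $\beta$ without increasing the norm, and proves the formula.

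The mass $\mu(i)$ is a factor of $Z_i$ and occurs in no other constraint. So if $Z_i>\beta_i^2$, it can be lowered. Finally, multiplying the layers by positive numbers with product $1$ preserves every $Z_i$. For $\beta\ne0$ all layer masses are positive, so the AM–GM inequality shows that they are equal at a minimizer. The case $\beta=0$ is trivial. $\square$

Unit masses along one path give $R_{\mathcal N}(e_i)\le d$. By Eq. (3), $R_{\mathcal N}(\beta)=d$ implies $|\beta_i|\le1$. Together with homogeneity, these give $R_{\mathcal N}(e_i)=d$.

*Proof of Lemma 2.* Let $\phi:\mathcal N'\to\mathcal N$ be a homomorphism, and let $\mu'$ be masses on $\mathcal N'$. The push-forward $\mu(v)=\sum_{\phi(u)=v}\mu'(u)$ has the same total mass. Expanding the products gives

$$Z_i(\mu)=\sum\ \prod_{l=0}^{d-1}\mu'(u_l), \tag{7}$$

where the sum is over sequences $u_0=i,u_1,\dots,u_{d-1}$ in $\mathcal N'$ whose image is a path. These include the paths of $\mathcal N'$, so $Z_i(\mu)\ge Z_i(\mu')$. Lemma 1 gives the first claim.

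For subadditivity, map the parallel union of two copies of $\mathcal N$ onto $\mathcal N$ and use Eq. (4). $\square$

*Proof of Lemma 3.* Suppose that $R_{\mathcal N}(\beta)=d$. In each layer $t<l$ all receptive fields are singletons, so $\sum_i\eta_t(i)=1$. By Eq. (3) and the AM–GM inequality,

$$\sum_i|\beta_i|^{2/l}\le\sum_i\frac1l\sum_{t=0}^{l-1}\eta_t(i)=1.$$

By homogeneity, this proves the lower bound.

For the upper bound, let $\|\beta\|_{2/l}=1$. In the star on all inputs with its hub in layer $l$, put mass $|\beta_i|^{2/l}$ on the path of $i$ in each of the layers $0,\dots,l-1$. Put mass $1$ on the single node in each of the layers $l,\dots,d-1$. Then $Z_i=\beta_i^2$ and the total mass is $d$. Some node in layer $l$ of $\mathcal N$ sees every input, so this star maps homomorphically into $\mathcal N$. $\square$

*Proof of Theorem 4.* In $\mathcal T_M$, the chains of singletons show that the node $U$ has receptive field exactly $U$. So $\mathcal T_M$ has mixing depths $M$. In $\mathcal S_M$, a set $S$ with $|S|\ge2$ is first mixed in layer $\min_{U\supseteq S}M(U)=M(S)$.

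If $M_{\mathcal N}=M$, then $v\mapsto S_v$ is a homomorphism $\mathcal N\to\mathcal T_M$.

Suppose that $M_{\mathcal N}\le M$. Receptive fields grow along edges, so each $U$ lies in the receptive field of some node $v$ in layer $M(U)$. Map the hub of the star of $U$ to $v$, and map its paths to paths into and out of $v$. This defines a homomorphism $\mathcal S_M\to\mathcal N$.

Lemma 2 now gives both inequalities. The formula for $R_{\mathcal S_M}$ follows from Eq. (4) and Lemma 3. $\square$

# B Supplementary materials for Section 3.2: the largest gap

## B.1 The exponent

Fix $d\ge3$, and let $h_t=\sum_{l=1}^t\frac1{d-l}$ for $0\le t\le d-1$.

**Lemma 10.** *There is an $s\in[d-2]$ with $h_s<1<h_{s+1}$. With $r=d-s-1$, we have*

$$d\theta_d=rh_s\qquad\text{and}\qquad d\theta_d+1=rh_{s+1}. \tag{8}$$

*Moreover, $1/6\le\theta_d<1/e$, and $\theta_d\to1/e$ as $d\to\infty$.*

*Proof.* We have $h_1<1<h_{d-1}$. For $t\ge2$, the number $h_t$ is not an integer. This is Kürschák's classical observation: among two or more consecutive positive integers, exactly one has the largest $2$-adic valuation, and that valuation is positive. Hence $s$ exists.

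By Eq. (2), $d\theta_d$ is the maximum of $g(t)=(d-1-t)h_t$ over $0\le t\le d-2$. Since $g(t+1)-g(t)=1-h_{t+1}$, the maximum is at $t=s$. This gives the first identity. The second follows from $h_{s+1}=h_s+1/r$.

Take $t=\lfloor d/2\rfloor$ and use $h_t\ge t/(d-1)$. This gives $\theta_d\ge\frac{d-1}{4d}$ for odd $d$ and $\theta_d\ge\frac{d-2}{4(d-1)}$ for even $d$. Both are at least $1/6$.

Finally, for $1\le a\le d-1$,

$$\ln\frac d{a+1}\le\sum_{j=a+1}^{d-1}\frac1j<\ln\frac da.$$

Since $x\ln(1/x)\le1/e$, we get $\theta_d<1/e$. Taking $a=\lfloor d/e\rfloor$ gives the limit. $\square$

For the rest of this section, $s$ and $r$ are as in Lemma 10, and $\theta=\theta_d$.

## B.2 The upper bound

The idea is that a cheap vector with many comparable entries forces some receptive field to contain many of those entries. We cover these entries by one star and repeat.

Let $M=M_{\mathcal N}$. By homogeneity, assume that $R_{\mathcal N}(\beta)=d$. Let $b_i=|\beta_i|^{2/d}$, which is at most $1$ by Eq. (3). Define the price of a set by

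$$c(S)=\|\beta_S\|_{2/M(S)}^{2/d}.$$

By Theorem 4, $R_{\mathcal N'}(\beta)/d$ is at most the total price of any partition of $\operatorname{supp}(\beta)$. For $k\ge1$ and $b>0$, let

$$\pi(k,b)=2b\min_{t\in\{s,s+1\}}\big(b^dk^{t+1}\big)^{-1/(dh_t)}.$$

**Lemma 11.** *Let $A\subseteq[n]$ have $k\ge1$ elements, with $b\le b_i\le2b$ for all $i\in A$. Then some nonempty $S\subseteq A$ has $c(S)\le|S|\,\pi(k,b)$.*

*Proof.* Let $k_l=\max_{v\in N_l}|A\cap S_v|$, so that $k_0=1$. With the notation of Eq. (3),

$$\sum_{i\in A}\eta_l(i)=\mathbb E\,|A\cap S_{X_l}|\le k_l.$$

So the geometric mean of $\eta_l(i)$ over $i\in A$ is at most $k_l/k$. For each $t\in[d-1]$ and $i\in A$, Eq. (3) gives $b^d\le\prod_{l=0}^t\eta_l(i)$. Taking geometric means over $A$,

$$b^dk^{t+1}\le k_1k_2\cdots k_t.$$

Let $Q=\max_{l\in[d-1]}k_l^{d-l}$. Then $k_l\le Q^{1/(d-l)}$, so $b^dk^{t+1}\le Q^{h_t}$ for every $t\in[d-1]$.

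Choose $l$ attaining $Q$ and $v\in N_l$ attaining $k_l$, and let $S=A\cap S_v$. Since $M(S)\le l$,

$$c(S)\le2b\,|S|^{l/d}=|S|\cdot2b\,Q^{-1/d}\le|S|\,\pi(k,b).\qquad\square$$

*Proof of Theorem 5.* For $j\ge1$, let $A_j=\{i:2^{-j}<b_i\le2^{1-j}\}$. These sets partition the support of $\beta$.

**Covering one class.** Apply Lemma 11 to $A_j$ with $b=2^{-j}$, remove the resulting set $S$, and repeat on what remains. The function $\pi(k,b)$ decreases in $k$. So a step that starts with $k$ elements has price at most $\sum_{k'=k-|S|+1}^{k}\pi(k',b)$. The total price for $A_j$ is therefore at most

$$\sum_{k=1}^n\pi(k,2^{-j}). \tag{9}$$

**Bounding the prices.** Write $b=u\,k^{\theta-(s+1)/d}$. By Eq. (8), for both $t=s$ and $t=s+1$ we have $b^dk^{t+1}=u^dk^{rh_t}$. Since $r+s+1=d$, it follows that

$$\pi(k,b)=2k^{\theta-1}\min\{u^{1-1/h_s},\,u^{1-1/h_{s+1}}\}\le2k^{\theta-1}\min\{u^{-\sigma},u^{\sigma}\}, \tag{10}$$

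where $\sigma=\min\{1/h_s-1,\ 1-1/h_{s+1}\}>0$. Also,

$$\sum_{k=1}^nk^{\theta-1}\le n^\theta/\theta\le6n^\theta.$$

**Summing over classes.** For fixed $k$, the values of $u$ that correspond to $b=2^{-j}$ form a geometric progression with ratio $1/2$. Over this progression, $\min\{u^{-\sigma},u^\sigma\}$ sums to at most $2/(1-2^{-\sigma})$. By Eqs. (9) and (10), the total price is at most $C_dn^\theta$, with

$$C_d=\frac{24}{1-2^{-\sigma}}.$$

For the second bound, Eqs. (9) and (10) show that each class has price at most $12n^\theta$. Use this for $j\le J=\lceil\log_2n\rceil$. Every remaining coordinate has $b_i\le1/n$, so covering these coordinates by singletons has total price at most $1$. The sum is at most $12Jn^\theta+1\le13Jn^\theta$. $\square$

## B.3 The lower bound

We choose block sizes so that every layer offers about the same price per input. A star network then gains little by combining layers, while a tree through the hubs gains at each of them.

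*Proof of Theorem 6.* **Construction.** Let $m=2^\tau$, where $m\le n<2m$. For $l\in[s+1]$, let

$$k_l=2^{\lfloor\tau r/(d-l)\rfloor},\qquad\text{so that}\qquad\tfrac12m^{r/(d-l)}\le k_l\le m^{r/(d-l)}. \tag{11}$$

Then $k_1\mid k_2\mid\cdots\mid k_{s+1}=m$. Split $[m]$ into consecutive blocks of length $k_l$, and call these the blocks of level $l$.

Let $\mathcal N'$ be the parallel union of the $(B,l)$-stars, over all $l\in[s+1]$ and all blocks $B$ of level $l$, together with one path for each input $i>m$. To obtain $\mathcal N$, join the hub of each block of level $l\le s$ to the hub of the block of level $l+1$ that contains it.

Each new edge ends at a node whose receptive field already contains that of its starting node. So no receptive field changes. A star on $B$ has at most $|B|d$ edges, so $\mathcal N'$ has at most $nd(d-1)$ edges. At most $nd$ edges are added. Let $\beta=\mathbf 1_{[m]}$.

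**The cost in $\mathcal N'$.** Let $B$ be a block of level $l$, and let $z\in[0,1]^B$ have mean $\bar z$. We claim that

$$\Big(\frac1{|B|}\sum_{i\in B}z_i^{2/l}\Big)^{l/d}\ge\bar z.$$

For $l\ge2$, the left side is at least $\bar z^{\,l/d}$. For $l=1$, it is at least $\bar z^{\,2/d}$ by Jensen's inequality. Both are at least $\bar z$. Hence, by Eq. (11),

$$\|z\|_{2/l}^{2/d}\ge k_l^{l/d-1}\|z\|_1\ge m^{-r/d}\|z\|_1.$$

Take any decomposition of $\beta$ among the stars, and replace each entry $x$ by $\min\{|x|,1\}$. No term becomes more expensive, and the entries in each coordinate $i\le m$ still sum to at least $1$. By Eq. (4) and Lemma 3,

$$R_{\mathcal N'}(\beta)\ge d\,m^{1-r/d}=d\,m^{(s+1)/d}.$$

**The cost in $\mathcal N$.** Use the uniform distribution on $[m]$ in layer $0$, and on the hubs of level $l$ in layer $l\in[s+1]$. In each later hidden layer, put mass $1$ on the path leaving the top hub. The total mass is $d$. For every $i\le m$, Eqs. (8) and (11) give

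$$Z_i=\frac1m\prod_{l=1}^s\frac{k_l}m\ge2^{-s}m^{rh_s-s-1}=2^{-s}m^{d\theta-s-1}.$$

By Lemma 1 and homogeneity, $R_{\mathcal N}(\beta)\le d\,2^{s/d}m^{(s+1)/d-\theta}$. Therefore

$$\frac{R_{\mathcal N'}(\beta)}{R_{\mathcal N}(\beta)}\ge2^{-s/d}m^\theta\ge2^{-s/d-\theta}n^\theta\ge\tfrac12n^\theta.$$

The last step uses $\theta=rh_s/d<r/d$ and $s+r<d$. $\square$

# C Supplementary materials for Section 3.3: rigid profiles

We compare the extra cost of adding entries of size $\epsilon$ to a fixed vector. For a profile not of the form (6), we find a vector at which the nested network pays $O(\epsilon^{2/(d-1)})$. The star network must use a second star, and pays $\Omega(\epsilon^{2/d})$.

**Lemma 12.** *Let $d\ge3$, $a\in[d-1]$ and $\emptyset\ne S\subsetneq D\subseteq[n]$. Suppose that:*

*(i) $M(U)\ge a$ for all $U\subseteq D$ with $|U|\ge2$;*

*(ii) no $U\supseteq D$ satisfies both $M(U)<d$ and $|S|^{M(U)}\le|S|^a$.*

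*Let $\beta^\epsilon=\mathbf 1_S+\epsilon\mathbf 1_{D\setminus S}$. Then, for all sufficiently small $\epsilon>0$,*

$$R_{\mathcal S_M}(\beta^\epsilon)\ge d\,|S|^{a/d}+\tfrac d2\,\epsilon^{2/d}.$$

*Proof.* Suppose the claim fails along a sequence $\epsilon\to0$. Take optimal decompositions $(z_U^\epsilon)$ in Eq. (5). We may assume that they vanish outside $D$. We may also assume that they use only sets with $M(U)<d$, since a term with $M(U)=d$ can be distributed among the singletons at no extra cost. By (i), every $z$ supported in $U\cap D$ satisfies

$$\|z\|_{2/M(U)}\ge\|z\|_{2/a}. \tag{12}$$

The decompositions are bounded, so we pass to a subsequence along which $z_U^\epsilon\to z_U$ for every $U$. Then $\sum_Uz_U=\mathbf 1_S$.

Let $p=\min\{1,2/a\}$. The function $\|\cdot\|_{2/a}^p$ is subadditive, and $2/(dp)<1$. Hence

$$|S|^{a/d}\le\Big(\sum_U\|z_U\|_{2/a}^p\Big)^{2/(dp)}\le\sum_U\|z_U\|_{2/a}^{2/d}\le\sum_U\|z_U\|_{2/M(U)}^{2/d}\le|S|^{a/d}.$$

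The second inequality is strict if two of the $z_U$ are nonzero. So a single set $U^*$ has $z_{U^*}=\mathbf 1_S$, and it satisfies $|S|^{M(U^*)}\le|S|^a$. By (ii), there is a $j\in D\setminus U^*$. Since $S\subseteq U^*$, we have $j\notin S$.

Let $\delta=\sum_{U\ne U^*}\|z_U^\epsilon\|_{2/M(U)}^{2/d}$, which tends to $0$. Every entry of $\beta^\epsilon-z_{U^*}^\epsilon$ has absolute value at most

$$\sum_{U\ne U^*}\|z_U^\epsilon\|_{2/M(U)}\le\delta^{d/2}.$$

Applied to coordinate $j$, this gives $\delta\ge\epsilon^{2/d}$. Applied to the coordinates in $S$, and combined with Eq. (12), it gives

$$R_{\mathcal S_M}(\beta^\epsilon)/d\ge(1-\delta^{d/2})\,|S|^{a/d}+\delta.$$

Since $d/2>1$, the right side is eventually at least $|S|^{a/d}+\delta/2$. This is a contradiction. $\square$

*Proof of Theorem 7.* Suppose that Eq. (6) holds. In any network with mixing depths $M$, no hidden node sees two groups. So the network is a parallel union of networks on the individual groups, each with uniform mixing depths. Eq. (4) and Lemma 3 give the stated cost.

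Conversely, suppose that $M$ is rigid. We exclude two configurations. In each, we find $a,S,D$ that satisfy the hypotheses of Lemma 12 and for which

$$R_{\mathcal T_M}(\beta^\epsilon)\le d\,|S|^{a/d}+O(\epsilon^{2/(d-1)}). \tag{13}$$

For small $\epsilon$ this gives $R_{\mathcal T_M}(\beta^\epsilon)<R_{\mathcal S_M}(\beta^\epsilon)$, which contradicts rigidity.

**Overlapping sets.** Suppose that $i\in T\cap T'$, that $M(T),M(T')<d$, and that $M(T\cup T')=d$. Take $a=1$, $S=\{i\}$ and $D=T\cup T'$. Conditions (i) and (ii) are immediate.

In each of the layers $0,\dots,d-2$ of $\mathcal T_M$, put mass $1$ on $\{i\}$ and mass $(2\epsilon^2)^{1/(d-1)}$ on every other singleton of $D$. In layer $d-1$, put mass $1/2$ on each of $T$ and $T'$. Then $Z_i=1$, and $Z_j\ge\epsilon^2$ for $j\in D\setminus S$. This gives Eq. (13).

**Nonuniform sets.** Suppose that $|T|\ge2$, that $M(T)<d$, and that the least value $a$ of $M$ on pairs in $T$ is smaller than $M(T)$. Let $S\subseteq T$ be maximal under inclusion with $|S|\ge2$ and $M(S)=a$. Pick $j\in T\setminus S$, and let $D=S\cup\{j\}$. Then $a<M(D)<d$, and conditions (i) and (ii) hold.

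With $\rho=|S|^{a/d}$, assign the following masses:

- $\rho/|S|$ to each singleton of $S$ in layers $0,\dots,a-1$;
- $\rho$ to $S$ in layers $a,\dots,d-2$;
- $\rho$ to $D$ in layer $d-1$;
- $(\epsilon^2/\rho)^{1/(d-1)}$ to $\{j\}$ in layers $0,\dots,d-2$.

Then $Z_i=\rho^d/|S|^a=1$ for $i\in S$, and $Z_j=\epsilon^2$. This gives Eq. (13).

Since the first configuration is excluded, the maximal sets with $M<d$ are pairwise disjoint. They cover $[n]$, because $M=1$ on singletons. Since the second is excluded, $M$ is constant on the subsets of size at least two of each maximal set. This is Eq. (6). $\square$

# D Supplementary materials for Section 4.1: recovering the mixing depths

*Proof of Theorem 8.* **The inequality.** Let $|S|\ge2$ and $l=M_{\mathcal N}(S)$, and suppose that $M_{\mathcal N'}(S)\ge l+2$. Then layer $l+1$ is hidden. Fix $i\in S$, and let $\beta^\epsilon=e_i+\epsilon\mathbf 1_{S\setminus\{i\}}$. By Theorem 4,

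$$R_{\mathcal N'}(\beta^\epsilon)\le R_{\mathcal N}(\beta^\epsilon)\le d\|\beta^\epsilon\|_{2/l}^{2/d}.$$

Choose $g>0$ with $R_{\mathcal N'}(\beta^\epsilon/g)=d$. Then $g\le\|\beta^\epsilon\|_{2/l}=1+O(\epsilon^{2/l})$.

Apply Eq. (3) to $\beta^\epsilon/g$ in $\mathcal N'$. The event $E$ that $X_0,\dots,X_{d-1}$ is a path starting at $i$ has probability $g^{-2}=1-\delta$, where $\delta=O(\epsilon^{2/l})$.

Let $W$ be the number of nodes of $\mathcal N'$. Some node $v$ in layer $l+1$ has mass at least $1/W$. Since $M_{\mathcal N'}(S)>l+1$, there is a $j\in S\setminus S_v$. If $j=i$, then $X_{l+1}=v$ is incompatible with $E$, so $1/W\le\delta$. For small $\epsilon$, we therefore have $j\ne i$.

For each $t\le l$, the event $\{j\in S_{X_t},\ X_{l+1}=v\}$ is incompatible with $E$, since together they would give a path from $j$ to $v$. By independence, $\eta_t(j)\le W\delta$. Applying Eq. (3) to coordinate $j$,

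$$\epsilon^2/g^2\le(W\delta)^{l+1}=O(\epsilon^{2+2/l}).$$

This is false for small $\epsilon$.

**The example.** Let $d\ge3$ and $n=5$. Let $M([5])=d$, and let $M=1$ on all proper subsets. Take $\mathcal N'=\mathcal T_M$, and let $\mathcal N$ be the parallel union of $\mathcal N'$ and the $([5],d-1)$-star. Then $M_{\mathcal N}([5])=d-1$, while $M_{\mathcal N'}([5])=d$.

Let $p=2/(d-1)\le1$. We claim that

$$R_{\mathcal N'}(z)\le d\|z\|_p^{2/d}\qquad\text{for all }z\in\mathbb R^5. \tag{14}$$

Given the claim, Eq. (4) and subadditivity yield

$$R_{\mathcal N}(\beta)=\min_{y+z=\beta}\big(R_{\mathcal N'}(y)+d\|z\|_p^{2/d}\big)\ge R_{\mathcal N'}(\beta).$$

Taking $z=0$ gives equality, so the two costs agree.

To prove Eq. (14), assume by symmetry and homogeneity that the numbers $a_i=|z_i|^p$ satisfy $a_1\ge\dots\ge a_5$ and $\sum_ia_i=1$. Let $T=\{1,2,3\}$. In each of the layers $0,\dots,d-2$, put mass $x_T=\|z_T\|_2^p$ on $T$, and mass $x_j=2^{p/2}a_j$ on $\{j\}$ for $j=4,5$. In layer $0$, divide the mass $x_T$ among the inputs $i\in T$ in proportion to $z_i^2$. In layer $d-1$, put mass $1/2$ on each of $T\cup\{4\}$ and $T\cup\{5\}$.

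Then $Z_i=z_i^2$ for all $i$, and the total mass is $(d-1)(x_T+x_4+x_5)+1$. Now

$$x_T=\|a_T\|_{d-1}\le\|a_T\|_2\le\|a_T-a_3\mathbf 1_T\|_1+\sqrt3\,a_3=a_1+a_2+a_3-(3-\sqrt3)a_3,$$

$$x_4+x_5\le\sqrt2\,(a_4+a_5)\le a_4+a_5+2(\sqrt2-1)a_3.$$

Since $2(\sqrt2-1)<3-\sqrt3$, we have $x_T+x_4+x_5\le1$. The total mass is at most $d$, which proves Eq. (14). $\square$

# E Supplementary materials for Section 4.2: hardness of equivalence

*Proof of Theorem 9.* We reduce from graph $3$-colorability, which is NP-complete [11]. Let $H$ be a graph with no isolated vertices.

**Construction.** The network $\mathcal N$ has one input for each vertex and each edge of $H$. Each input $x$ feeds its own node $u_x$ in layer $1$. For each edge $e=\{x,y\}$, a node $v_e$ in layer $2$ is fed by $u_x$, $u_y$ and $u_e$. All nodes of layer $2$ feed a single node in layer $3$, and a single path leads from there to $O$.

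To obtain $\mathcal N'$, replace $u_x$ by three copies $u_{x,c}$, $c\in[3]$, for each vertex $x$. Replace $v_e$ by six copies $v_{e,\chi}$, one for each injective map $\chi:e\to[3]$. The node $v_{e,\chi}$ is fed by $u_{x,\chi(x)}$, $u_{y,\chi(y)}$ and $u_e$. The edges from the inputs and the edges to layer $3$ are inherited by all copies.

Every copy has the receptive field of its original, so the two networks have equal mixing depths. We show that they have equal costs if and only if $H$ is $3$-colorable.

**A coloring gives equal costs.** Sending each copy to its original is a homomorphism $\phi:\mathcal N'\to\mathcal N$. A proper coloring $c$ gives a homomorphism in the other direction, by $u_x\mapsto u_{x,c(x)}$ and $v_e\mapsto v_{e,c|_e}$. By Lemma 2, the costs are equal.

**Equal costs give a coloring.** Let $\mu'$ be a minimizer in Lemma 1 for $\mathcal N'$ at the all-ones vector. Its push-forward $\mu$ under $\phi$ is feasible for $\mathcal N$ and has the same total mass. Since the costs are equal, $\mu$ is also a minimizer. By Lemma 1, $Z_x(\mu)=Z_x(\mu')=1$ for every input $x$. By Eq. (7), every sequence of positive-mass nodes in layers $0,\dots,d-1$ of $\mathcal N'$ whose image is a path must itself be a path.

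Since every $Z_x(\mu')$ is positive, all inputs and all nodes in layers $3,\dots,d-1$ have positive mass. For each vertex $x$, some copy $u_{x,c(x)}$ has positive mass. For each edge $e$, the inequality $Z_e(\mu')>0$ shows that some copy $v_{e,\chi}$ has positive mass.

For $x\in e$, the sequence that begins $x,\ u_{x,c(x)},\ v_{e,\chi}$ and continues along the final path is mapped by $\phi$ to a path. It is therefore a path, so $\chi(x)=c(x)$. Since $\chi$ is injective, the two ends of $e$ receive different colors. Thus $c$ is a proper coloring. $\square$
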